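# A Sharp Weight Threshold for Message Passing with Erasures on Split Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ruozzi protects the reweighted min-sum algorithm against erasures by splitting each node into copies, one per link, and states that the resulting algorithm never decreases its lower bound. We determine when such a guarantee is possible if both messages on a link may arrive in the same round. Consider splitting rules that give all links a common weight. If this weight is at least the total internal weight at every copy, then a strengthened lower bound is nondecreasing under all erasures. Every other rule fails, including the recommended one with all weights 1/3. We construct a tree with hard constraints and at most three states per variable on which, for suitable initial messages and periodic erasures, both bounds tend to $-\infty$ exponentially fast along the ends of the periods. Every message is delivered in every period. With finite potentials the bounds can oscillate forever. If messages can also be delayed, then every splitting rule fails for some finite delay.

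## I. INTRODUCTION

Many distributed estimation problems ask for a minimizer of a sum of terms attached to the nodes and links of a network. Reweighted versions of the min-sum algorithm [2] approach these problems by passing messages, and every vector of messages certifies a lower bound on the minimum. With suitable weights and a suitable order of updates, such algorithms perform coordinate ascent on the bound [3]–[6]. For some sequential schemes, the messages themselves are now known to converge [7].

A network that loses messages does not let us choose the order. Ruozzi [1] proposed a local remedy. Each node is replaced by copies, one per link, tied together by equality constraints, and a copy is updated whenever a message arrives on its link. Theorem IV.1 of [1] states that this is coordinate ascent for every sequence of erasures, provided that the weights at each copy sum to at most one. The suggested implementation arranges the copies in a line and sets every weight to 1/3.

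The argument in [1] treats a round as a sequence of single updates. This is valid if no link delivers both of its messages in the same round. When a link does so, as every link does in a round without erasures, each end uses a message computed before the other end moved. The argument does not cover this case.

In this work, we show that such rounds can destroy convergence, and we find the exact condition on the splitting rule under which they are harmless. The link weight must be at least the sum of the internal weights at every copy. Under this condition a strengthening of the lower bound of [1] is monotone. In particular, weight 1/2 on links and 1/4 inside a line makes the original bound monotone. If the condition fails, then an adversary can make both bounds diverge on a tree, from suitable initial messages, without silencing any link for more than a bounded time. This applies to every uniform choice of weights, however small. We also show that no splitting rule tolerates delays of every finite length.

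Earlier work makes concurrent updates safe by other means. Schwing et al. [8] exchange additional consistency messages, and Abbas and Swoboda [9] defer the averaging of min-marginals. Meshi and Schwing [10] analyze randomized asynchronous updates in shared memory. These results do not concern adversarial erasures. On the negative side, adversarial schedules for linear iterations go back to Chazan and Miranker [11], and Voráček and Werner [7] show that coordinate descent with a midpoint rule can cycle at a constant objective value. In our example the bound itself diverges. A simultaneous delivery makes a small binary network overshoot its input, and ternary nodes compound these overshoots by passing on the largest one.

## II. PRELIMINARIES

Let $f(x)=\sum_i\phi_i(x_i)+\sum_{ij}\psi_{ij}(x_i,x_j)$, where the state spaces are finite and the graph has no isolated nodes. We call the edges of this graph *links*. The $\phi_i$ are real. The $\psi_{ij}$ may take the value $+\infty$, provided that $f$ is finite somewhere and every state has a partner of finite cost on each incident link. Finite messages then remain finite. We write $\underline g$ for the minimum of a function $g$.

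**Definition II.1.** A *splitting rule* consists of a link weight $c\in(0,1)$ and, for each degree $d$ up to a maximum $3\le D\le\infty$, a connected graph on $d$ *copies*. The edges $e$ of this graph are called *internal* and have weights $c_e>0$. At every copy $v$ we require
$$r_v:=\sum_{e\ni v}c_e\le 1-c,\qquad\text{and we put }\sigma_v:=1-c-r_v .$$

The inequality is the condition on the weights in [1]. The *modified network* replaces each node $i$ of degree $d$ by this graph. Each copy receives the potential $\phi_v=\phi_i/d$ and one link of $i$, and internal edges carry hard equality constraints. We regard the assignment of links to copies as part of the model. The copy at the other end of the link of $v$ is $\bar v$.

For adjacent copies $v,w$, let $c_{vw}$ be the weight of their edge. Messages $m$ define
$$b_v=\phi_v+\sum_w c_{vw}m_{wv},\qquad u_{vw}=b_v-m_{wv},\qquad b_{vw}=\frac{\psi_{vw}}{c_{vw}}+u_{vw}+u_{wv}.$$
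A copy estimates its variable by minimizing its belief $b_v$. The message update is
$$m_{wv}(x_v):=\min_{x_w}\Big[\frac{\psi_{vw}(x_v,x_w)}{c_{vw}}+u_{wv}(x_w)\Big].\tag{1}$$

> **Algorithm 1** One round of the modified algorithm of [1]
>
> 1. Every copy computes the message for its link by (1) and sends it.
> 2. An arbitrary subset of these messages is erased.
> 3. At each node, the copies whose message arrived are *updated* one at a time, in any order. An updated copy stores the message and recomputes its incoming internal messages by (1).

### A. Updates as Averages

We use the familiar description of such updates as averaging operations (compare [5]). The belief $b_e$ of an internal edge is a function of one state. For a copy $v$, put
$$u_v=u_{v\bar v},\qquad R_v=\sum_{e\ni v}c_eb_e .$$
Let $W=b_{v\bar v}$ be the belief of its link, and let $\mu_v$ be the message that $\bar v$ would now send. Then $W_v:=u_v+\mu_v$ is the min-marginal of $W$ at $v$.

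**Lemma II.2.** *An update of $v$ with the received message $\mu_v$ sets*
$$b_v'=\sigma_vb_v+cW_v+R_v,\qquad b_e'=b_v'\ \ (e\ni v),\qquad u_v'=u_v+b_v'-W_v,\tag{2}$$
*and changes no other $b_w$, $b_e$ or $u_w$. At all times, summing over the copies and internal edges of a node $i$ gives*
$$\sum_v(\sigma_vb_v+cu_v)+\sum_ec_eb_e=\phi_i.\tag{3}$$

*Proof:* Each message into $v$ increases by the marginal at $v$ of the corresponding edge belief, minus $b_v$. Substituting this into the definitions gives (2). For (3), sum the identity $\sigma_vb_v+\sum_wc_{vw}u_{vw}=\phi_v$ over the copies. ∎

### B. The Lower Bound

By (3),
$$f=\sum_v\sigma_vb_v+\sum_ec_eb_e+c\sum_{\rm links}W.\tag{4}$$
The lower bound $LB$ of [1] minimizes each term of (4) separately.

A simultaneous delivery can decrease $LB$. Take two binary nodes joined by an equality constraint, with $\phi_1(x)=\phi_2(x)=x$ and $c=1/3$. If both messages equal $-3x$, then $b_1=b_2=0$, $W=6x$, and $LB=0$. After a round without erasures, $b_1=b_2=2x$, $W=-2x$, and $LB=-2/3$. This particular decrease is transient, and a better bound removes it.

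## III. CONVERGENT SPLITTING RULES

For each copy define
$$P_v=\sigma_vb_v+cW_v,\qquad A_v=\underline{P_v}+\sigma_{\bar v}\,\underline{b_{\bar v}},$$
and let
$$LB^*=\sum_ec_e\,\underline{b_e}+\sum_{{\rm links}\ \{v,\bar v\}}\min(A_v,A_{\bar v}).$$
From (4) we have $LB\le LB^*\le\min f$. The two bounds coincide if every $\sigma_v$ is zero.

**Definition III.1.** A splitting rule is *dominant* if $c\ge r_v$ for every copy $v$.

**Theorem III.2.** *For a dominant rule, no round of Algorithm 1 decreases $LB^*$. Hence $LB^*$ converges for every model, all finite initial messages, and every sequence of erasures.*

*Proof:* Primes denote values at the end of the round. We evaluate $R_v$ just before $v$ is updated, and all other unprimed quantities at the start of the round. An updated copy thus has $b_v'=P_v+R_v$. Its update changes $\sum_ec_e\underline{b_e}$ by at least $r_v\underline{b_v'}-\underline{R_v}$. It therefore suffices to show, for each link $\{v,w\}$, that
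$$\min(A_v',A_w')+\sum_{y\in\{v,w\}\ \rm updated}\big(r_y\underline{b_y'}-\underline{R_y}\big)\ \ge\ \min(A_v,A_w).\tag{5}$$
This is trivial if neither copy is updated.

Suppose that only $v$ is updated. Then $W_v'=b_v'$, so
$$A_w'\ \ge\ (\sigma_v+c)\underline{b_v'}+\sigma_w\underline{b_w}\ =\ A_v'.$$
Also $A_v'+r_v\underline{b_v'}=\underline{b_v'}+\sigma_w\underline{b_w}\ge A_v+\underline{R_v}$, which gives (5).

Suppose that both are updated. Then
$$W'=W+(b_v'-W_v)-(1-c)W_w+\sigma_wb_w+R_w .$$
Since $W-(1-c)W_w\ge cW\ge cW_v$, minimizing over $x_w$ gives
$$W_v'\ge b_v'-(1-c)W_v+\sigma_w\underline{b_w}+\underline{R_w}.$$
Substitute $cW_v=P_v-\sigma_vb_v$ and $b_v'=P_v+R_v$ to obtain
$$P_v'\ge(c-r_v)P_v+(1-r_v)R_v+(1-c)\sigma_vb_v+c\big(\sigma_w\underline{b_w}+\underline{R_w}\big).$$
Dominance makes every coefficient nonnegative, so we may minimize term by term. Using $\sigma_w+r_w=1-c$ and $\underline{b_y'}\ge\underline{P_y}+\underline{R_y}$, we get
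$$A_v'+r_v\underline{b_v'}+r_w\underline{b_w'}=\underline{P_v'}+r_v\underline{b_v'}+(1-c)\underline{b_w'}\ \ge\ cA_v+(1-c)A_w+\underline{R_v}+\underline{R_w}.$$
This inequality and its counterpart with $v$ and $w$ exchanged give (5). ∎

**Corollary III.3.** *If $c\ge1/2$, then no round decreases $LB$.*

*Proof:* Treat $b_v$ as one more internal belief, of weight $\sigma_v$, that meets only $v$. The preceding proof applies with $\sigma_v$ replaced by $0$ and $r_v$ by $1-c\le c$, and its bound becomes $LB$. ∎

A line of copies with $c=1/2$ and $c_e=1/4$ therefore has a monotone bound. As in [1], these weights require no knowledge of the rest of the network.

## IV. DIVERGENT SPLITTING RULES

We now show that dominance is necessary. Fix a rule in which some copy in the graph for degree $d$ has internal weight $r>c$. Necessarily $d\ge2$. Put $\sigma=1-c-r$.

Our models have zero self-potentials and link potentials in $\{0,\infty\}$. The *state* of the algorithm is the collection $\xi=(b_v,b_e,u_v)$, with each function taken modulo constants, subject to (3). States form a finite-dimensional vector space. We identify a function $g$ of a binary variable with the number $g(1)-g(0)$.

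A *schedule* is a finite sequence of rounds. Each of our rounds delivers either one message or the two messages of one link, so the order in step 3 plays no role. By (2), a schedule acts on states as a Lipschitz, positively homogeneous map.

Call a map *attainable* if it is a limit of schedules, uniformly on bounded sets. Attainable maps are continuous and positively homogeneous, and they are closed under composition and under such limits. We work with attainable maps and return to schedules at the end.

**Lemma IV.1.** *Let $U$ be a connected set of copies such that every edge with both ends in $U$ is an equality constraint. Updating the copies of $U$ cyclically converges to an attainable map, called* settling $U$. *It replaces the beliefs of the copies in $U$ and of the edges meeting $U$ by their average, with weights $\sigma_v$, $c_e$ and $c$. For a link leaving $U$ at $v$, the belief in question is $W_v$.*

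*If $U$ consists of whole nodes, the average is $\varepsilon_U\sum\mu_v$. Here the sum is over the links leaving $U$, and $\varepsilon_U$ is $c$ divided by the total weight.*

*Proof:* Fix a state $x$ of the common variable and consider the values at $x$ that have positive weight. By (2), each update is an orthogonal projection in the weighted Euclidean norm. Since $U$ is connected, only constant vectors are fixed by all these projections. A sweep is therefore a strict contraction on vectors of mean zero, and convergence is geometric. A belief $b_v$ of weight zero has the same limit, and the increments of each $u_v$ are summable. The last statement follows by summing (3). ∎

### A. Selectors

A *selector* is a node of degree three whose state is a choice of one of its three links. All other nodes will be binary. The constraints are as follows.

- A link between two selectors is chosen by exactly one of them.
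- A link between a selector and a binary node is chosen if and only if the binary node equals 1.
- Adjacent binary nodes are equal.

On a link $e$ that meets a selector, each end sends a real *signal*. A selector copy $v$ sends $u_v(e)-\min_{e'\ne e}u_v(e')$, and a binary copy $v$ sends $-u_v$. By (1), a signal $y$ gives a selector the message $-y\,\mathbf 1[x=e]$ and gives a binary node the message $y$.

Suppose that a selector receives signals $y_e$. Settling it gives the belief $b(e)=-\varepsilon y_e$, where $\varepsilon\in(0,1/3]$ depends only on the rule. Since $u_v=b-\mu_v$, the selector then sends on $e$ the signal
$$(1-\varepsilon)\,y_e+\varepsilon\max_{e'\ne e}y_{e'}.\tag{6}$$
Similarly, a binary subtree $U$ that is attached by a single link and receives $y$ sends, once settled,
$$(1-\varepsilon_U)\,y.\tag{7}$$

### B. Pumps

A *pump* is a binary tree built around a path of four nodes $p_1p_2p_3p_4$, of degrees $3,3,d,d$.

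- The other neighbors of $p_1$ are a leaf $\ell$ of the pump and a selector outside it.
- The link $p_3p_4$ joins a copy $v$ of $p_3$ to a copy $w$ of $p_4$, with $r_v=r_w=r$.
- Each remaining link of $p_2,p_3,p_4$ leads to its own path of $N$ nodes.

Let $o$ be the copy of $p_1$ that faces the selector. Write $\alpha$ for the signal that $o$ receives and $\beta$ for the signal that it sends, so that $W_o=\alpha-\beta$. Put $\zeta=u_\ell$. By (3), $b_\ell=-c\zeta/(1-c)$.

Let $L$ be the larger of the two other signals entering the selector. It is constant while only the pump and its selector are updated, and settling the selector sets
$$\alpha:=(1-\varepsilon)\beta+\varepsilon L.\tag{8}$$
Consequently, if a procedure on the pump and its selector begins with (8), then the final state of the pump is a linear function of its initial state and $L$.

We say that the pump is *charged* if $\zeta=1$, $L=0$, equation (8) holds, and the set $U$ of all copies of the pump except $\ell$ is settled. The common belief $\theta$ on $U$ then satisfies
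$$\theta=\varepsilon_U(\alpha+1)=\alpha-\beta,\qquad\alpha=(1-\varepsilon)\beta.$$
These equations have a unique solution, and it satisfies
$$0<\theta<\varepsilon_U,\qquad\beta=-\theta/\varepsilon<0.\tag{9}$$

The next lemma contains the only use of simultaneous deliveries and of the inequality $r>c$.

**Lemma IV.2.** *For $N$ sufficiently large, there are three attainable procedures on a pump and its selector with the following effects. The first two begin with (8).*

1. *From the zero state of the pump, with $L=1$, the first produces $\beta=\gamma>1$.*
2. *From the same situation, the second produces $\zeta=\gamma'>0$.*
3. *From the charged state, the third produces $\beta>0$.*

*Proof:* To *ground* the pump, delete $v,w,\ell$ from its set of copies and settle each connected component that remains. Every component contains a path of $N$ nodes.

Our procedures consist of a number of steps independent of $N$, and they update the long paths only by grounding. As $N\to\infty$, the beliefs on these paths remain $o(1)$. Indeed, each grounding averages values that are $o(1)$, of total weight tending to infinity, with a bounded number of bounded values. In the limit, grounding sets $W_o$ and all other beliefs of the pump to zero, except that it preserves $b_v,b_w,b_\ell$ and the belief $W$ of the link $\{v,w\}$. It suffices to prove the three strict inequalities in this limit.

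We can also *carry* a sign along a path of copies. Suppose that all beliefs of these copies and their edges are nonpositive, and that an edge belief at the first copy is negative. Updating the copies in order makes all beliefs at the last copy negative, by (2). The same holds with the signs reversed.

Start from zero with $L=1$. Apply (8), so that $W_o=\varepsilon$. Carry this positive sign from $o$ to $v$, and ground. Now
$$(b_v,b_w,W)=(t,0,t)\quad\text{for some }t>0.\tag{10}$$
Repeat (8) followed by grounding another $h$ times. This preserves (10) and gives $\alpha=\beta=1-(1-\varepsilon)^{h+1}$.

Next, alternate between delivering both messages on $\{v,w\}$ and grounding. Each simultaneous delivery acts by
$$(b_v,b_w,W)\mapsto\big(\sigma b_v+cW,\ \ \sigma b_w+cW,\ \ \sigma(b_v+b_w)+(2c-1)W\big).$$
After $k$ deliveries we have $b_v-b_w=\sigma^kt$, while $S_k=b_v+b_w$ satisfies
$$S_0=t,\qquad S_1=(\sigma+2c)t,\qquad S_{k+1}=(c-r)S_k+\sigma S_{k-1}.$$

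The polynomial $\chi(\lambda)=\lambda^2+(r-c)\lambda-\sigma$ has roots $\lambda_-<0\le\lambda_+$. Because $r>c$, we have $|\lambda_-|>\lambda_+$, and hence $|\lambda_-|>\sqrt\sigma\ge\sigma$. Moreover, $\chi(\sigma+2c)=2c\ne0$, so $S_1\ne\lambda_+S_0$. Thus $\lambda_-^k$ occurs in $S_k$ with a nonzero coefficient and eventually dominates $b_v$. It follows that $b_v<0$ after some delivery $k$, which does not depend on $h$. (For $c=1/3$ and $r=2/3$, the second delivery gives $b_v=-t/9$.)

Stop immediately after this delivery. The internal edges at $v$ are now negative. Carry their sign from a neighbor of $v$ to $o$, obtaining $W_o=-\kappa$, where $\kappa>0$ does not depend on $h$. Then
$$\beta=1-(1-\varepsilon)^{h+1}+\kappa,$$
which exceeds 1 for large $h$. This proves part 1. Carrying the sign to $\ell$ instead gives $b_\ell<0$, that is, $\zeta>0$. This proves part 2.

For part 3, (9) shows that in the limit $\alpha$ and all beliefs of a charged pump vanish, except for $b_\ell<0$. Update $\ell$, which makes its link negative, and carry this sign to $o$. Then $\beta=-W_o>0$. ∎

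Fix such an $N$, and fix $\delta>0$ with $\rho:=\gamma(1-\delta)>1$.

### C. The Network

Arrange selectors $s_1,\dots,s_K$ in a path, and attach a pump $\Pi_k$ to each $s_k$. To the remaining link of each of $s_1$ and $s_K$, attach a path of $n$ binary nodes. The selectors and these two end paths form the *spine*. Write $\beta_k$ and $L_k$ for the quantities associated with $\Pi_k$. From now on, $\ell$ and $\zeta$ refer to $\Pi_1$.

The *blocks* of the network are the selectors, the two end paths, the pumps $\Pi_2,\dots,\Pi_K$, and $\Pi_1$ without $\ell$. A settled block obeys (6) or (7), except that the last one sends $(1-\varepsilon_U)\alpha-\varepsilon_U\zeta$.

**Lemma IV.3.** *Settling any set of blocks cyclically converges to an attainable map. The limiting signals are the unique solution of the equations of those blocks, with $\zeta$ and the other signals held fixed, and they determine the states of those blocks.*

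*If $n$ is sufficiently large in terms of $K$ and $\delta$, and $\beta_k>0$, then settling the spine gives $L_j\ge(1-\delta)\beta_k$ for all $j\ne k$.*

*Proof:* The equations are monotone in the signals and nonexpansive in the maximum norm. Give height 0 to a signal that is held fixed or is sent by a binary block. Give any other signal a height one more than the largest height of the signals entering its selector on the other two links. Heights are finite because the network is a tree.

Let $\varepsilon_0$ be the smallest $\varepsilon_U$ of a binary block, and consider two signal vectors at distance $\Delta$ with the same fixed data. By induction on $h$, after $h+1$ or more sweeps their signals of height $h$ differ by at most $(1-\varepsilon_0\varepsilon^h)\Delta$. A power of the sweep is therefore a contraction, which gives uniqueness and uniform convergence of the signals.

Lemma IV.1 determines the common belief $b$ of a settled block. On a link leaving the block, $u_v=b-\mu_v$. Inside a binary block, (3) and $u_v+u_{\bar v}=b$ determine the $u_v$ from the leaves inward. So the states converge as well.

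For the last statement, put
$$\eta=\delta/K,\qquad\eta'=\frac{\varepsilon\eta}{1-\varepsilon}.$$
Number the spine links $j=1,2,\dots$ outward from $s_k$, on both sides. On link $j$, assign the outward signal $\beta_k(1-j\eta)$ and the inward signal $\beta_k(1-j\eta-\eta')$.

These values satisfy (6) with equality if the maximum is replaced by the other incoming spine signal or, at $s_k$, by $\beta_k$. At an end path, $\varepsilon_U\le1/n$, so the assigned inward signal is at most (7) once $n\ge1/\eta'$. Signals sent to pumps do not enter the equations for spine links. Thus sweeps started from the assigned values can only increase them, and the solution dominates them. Every $s_j$ with $j\ne k$ receives an outward signal of at least $(1-\delta)\beta_k$. ∎

Let $\xi^*$ be the state in which $\zeta=1$ and all blocks are settled. In this state $\Pi_1$ is charged, all other pumps are in the zero state, and all other signals vanish. Indeed, these values solve the equations, because the maximum in (6) ignores $\beta_1<0$. By uniqueness and homogeneity,
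$$\text{settling all blocks maps every state with }\zeta>0\text{ to }\zeta\,\xi^*.\tag{11}$$

### D. Divergence

**Theorem IV.4.** *Suppose that a splitting rule has a copy with $r_v>c$ in its graph for degree $d$. Then there is a model on a tree of maximum degree $\max(3,d)$, with at most three states per variable, zero self-potentials, and link potentials in $\{0,\infty\}$, that has the following properties.*

*(a) There are finite initial messages and a periodic sequence of erasures, which delivers every message in every period, such that after $k$ periods*
$$LB\le LB^*\le\min f-2^k.$$

*(b) Replace $\infty$ by $1$ in the link potentials. There are finite initial messages and a sequence of erasures, which delivers every message in every window of some fixed length, for which neither $LB$ nor $LB^*$ converges.*

*In both cases the estimate fails to minimize $f$ infinitely often.*

*Proof:* We first construct an attainable map $F$ that expands $\xi^*$. Starting from $\xi^*$, perform these steps.

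1. Apply the third procedure of Lemma IV.2 to $\Pi_1$. Then $\beta_1>0$, and the state of $\Pi_1$ does not depend on $K$ or $n$.
2. For $k=2,\dots,K$, settle the spine and apply the first procedure to $\Pi_k$. This pump is still in the zero state when its turn comes. Linearity and Lemma IV.3 give $\beta_k=\gamma L_k\ge\rho\beta_{k-1}$.
3. Settle the spine and apply the second procedure to $\Pi_1$. By linearity,
$$\zeta\ \ge\ \gamma'(1-\delta)\rho^{K-1}\beta_1-C,$$
where $\beta_1$ is the value from step 1 and $C$ does not depend on $K$ or $n$.
4. Settle all blocks.

Choose $K$ so that step 3 gives $\zeta>3$, and then choose $n$ as in Lemma IV.3. By (11), $F(\xi^*)$ is a multiple of $\xi^*$ by a factor greater than 3.

We also need a contracting map $G$: update $\ell$, and then settle all blocks. By (2) and (11),
$$G(\xi^*)=(1-c)(1-\theta)\,\xi^*.$$
By continuity and (11), both maps send every state near $\xi^*$ to a positive multiple of $\xi^*$.

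Next consider the gaps $g=\min f-LB$ and $g^*=\min f-LB^*$. Define an assignment $x$ as follows. The selector $s_1$ chooses its pump, every other selector chooses its link toward $s_1$, and a binary node equals 1 exactly when it lies in $\Pi_1$. Then $f(x)=0=\min f$.

Evaluating (4) at $x$ writes each gap as a sum of nonnegative terms that are unaffected by additive constants. Both gaps are thus continuous, positively homogeneous functions of the state. Both are positive at $\xi^*$, where each internal edge $e$ of $\Pi_1$ contributes $c_e\theta$.

Let $B$ be a closed ball around $\xi^*$ in the hyperplane $\zeta=1$, so small that for every $\xi\in B$:

- $g$ and $g^*$ are within a factor 2 of their values at $\xi^*$;
- $b_\ell<0$, while the copies of the neighbor of $\ell$ have positive beliefs;
- $\zeta(F\xi)>3$ and $0<\zeta(G\xi)<1$.

Let $\mathcal C$ be the set of positive multiples of $B$. Since $B$ is compact, we can truncate all the limits in $F$ and $G$ to obtain schedules $\tilde F$ and $\tilde G$ that map $\mathcal C$ into its interior. We can also ensure that they multiply $\zeta$ by factors in compact subsets of $(2,\infty)$ and $(0,1)$, respectively. Each schedule updates $\ell$ and sweeps all blocks, so it delivers every message. At every state in $\mathcal C$, the estimates of $\ell$ and its neighbor violate their equality constraint.

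To enter $\mathcal C$, set the message into $\ell$ to $-1$ and all other messages to zero, so that $\zeta=1-c$. Run a sufficiently accurate approximation of (11). We use a positive multiple of the resulting messages as initial messages.

For (a), take a large multiple and repeat $\tilde F$. Each period at least doubles $\zeta$, and $g^*\ge\zeta\,g^*(\xi^*)/2$ on $\mathcal C$.

For (b), start with $\zeta=s$. Apply $\tilde G$ until $\zeta\le s/10$, apply $\tilde F$ until $\zeta\ge s$, and repeat. Then $g\le s\,g(\xi^*)/5$ infinitely often and $g\ge s\,g(\xi^*)/2$ infinitely often. The same holds for $g^*$.

All states visited, including those inside the schedules, have norm $O(s)$. For small $s$, replacing $\infty$ by 1 therefore changes none of the minima that define the messages and the bounds. ∎

The ties in $f$ are not essential. Self-potentials do not appear in (2), and they only translate the space defined by (3). Since $\tilde F$ and $\tilde G$ are Lipschitz, adding self-potentials $\phi$ perturbs each application by $O(\|\phi\|)$. The margins above absorb this for small $\phi$, because $\zeta$ stays bounded away from zero between applications. We may therefore make the minimizer unique.

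Theorems III.2 and IV.4 together give the threshold.

**Corollary IV.5.** *For a splitting rule, the following are equivalent.*

1. *The rule is dominant.*
2. *$LB^*$ is nondecreasing for all models, finite initial messages, and erasures.*
3. *$LB^*$ converges for all trees with finite potentials, all finite initial messages, and all erasures with bounded times between deliveries of each message.*

Every connected graph on three copies has a copy with two internal edges. A rule that gives all edges the same weight is therefore never dominant, and it fails on a tree of maximum degree three. This covers both the lines and the cliques of [1].

## V. MESSAGE PASSING WITH DELAYS

Slow delivery is one of the motivations in [1], so it is natural to ask whether dominant rules tolerate it. Suppose that a message that is not erased may arrive up to $\tau$ rounds late. Messages are neither duplicated nor reordered, and a copy is updated when a message arrives.

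**Theorem V.1.** *For every splitting rule there is a finite $\tau$ such that, with erasures and delays of at most $\tau$ rounds, the conclusions of Theorem IV.4 hold on a tree of maximum degree three.*

*Proof:* Build the pump with $d=2$, letting $v$ and $w$ be the copies on the link $p_3p_4$. In Lemma IV.2, the inequality $r>c$ served only to pass from (10), with all other beliefs zero, to negative beliefs on the internal edges at $v$. We replace that step.

For $\tau$ rounds deliver nothing, and delay the messages sent on $\{v,w\}$. This places $\tau$ identical messages in transit in each direction. During the next $\tau$ rounds, sweep the two parts of the pump separated by this link, omitting $\ell$. Use the delayed messages to update $v$ and $w$, and erase all messages that are not needed. Nothing is in transit at the end, so this operation is again a map on states, and it is linear in $\alpha$ and the state of the pump.

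As $\tau\to\infty$, it settles each part with the old message $\mu_v$ or $\mu_w$ held fixed. Each part contains a long path, so both averages tend to zero as $N\to\infty$. In the limit, $u_v+\mu_v$ falls from $t$ to $0$, and so does $u_w+\mu_w$. Thus $u_v$ and $u_w$ each fall by $t$. The true link belief becomes $W=-t$, and all other beliefs of the pump are zero.

One update of $v$ with a fresh message now gives its internal edge the belief $-ct<0$. The rest of Section IV is unchanged. The final schedules are finite, so they use a finite maximum delay. ∎

## VI. CONCLUSION

Node splitting yields a lower bound that is monotone under arbitrary erasures, namely $LB^*$, exactly when the link weight dominates the internal weights. The weights 1/3 fail this test, and the weights 1/2 and 1/4 pass it. No splitting rule gives the same protection against delays of every finite length.

Like [1], our positive result concerns the lower bound. We have not shown that the messages converge under every dominant rule. Our negative results use large trees and carefully timed erasures. Under independent erasures with probability $p\in(0,1)$, the first $k$ periods of Theorem IV.4(a) occur with probability $q^k$ for some $q>0$, so all sufficiently high moments of the gap are unbounded in time. Whether the modified algorithm can then fail almost surely remains open, as does whether the ternary variables are necessary.
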